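# From Gaps to a Running Maximum: A Short Proof of the Gaussian Locked-Share Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ candidates are ranked first by a preview and then by a final reward, the *locked share* is the probability that both rankings have the same winner. For i.i.d. Gaussian preview–reward pairs with correlation $\rho\in[0,1)$ and $N\ge2$, a recent paper proves that this share increases strictly in $\rho$ and decreases strictly in $N$. Its proof of the decrease couples the ordered gaps of two pools, using Rényi's representation and the increasing normal hazard rate. We give a shorter proof that needs neither tool. After conditioning on one scalar, the locked share is the mean of a fixed decreasing function of the maximum of $N$ i.i.d. variables, and a maximum can only rise when a variable is added. The proof gives the whole law, including strictness, for every $\rho\in(-1,1)$. A variant recovers the known decrease in $N$ for continuous previews with nondecreasing hazard rate and independent additive noise.

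## 1 Introduction

Progressive selection scores unfinished candidates, completes a few and returns the best completed one. If the candidate with the best preview also has the best final reward, every selector that retains it returns the same output. Anonymous (2027) call such a request *locked*. Their main theorem, the *locked-share law* (their Proposition 1), describes how often this happens when previews and final rewards are jointly Gaussian.

The difficult part of the law is that larger pools lock less often. This does not hold sample by sample. A new candidate can unlock a request by taking the lead in one ranking, but it can also lock one by taking the lead in both. The existing proof therefore sorts the previews and builds pools of sizes $N$ and $N+1$ together, so that their gaps below the leader can be compared one by one.

We avoid the gaps. A candidate beats a rival in both rankings exactly when its average score clears one threshold set by that rival. The locked share then becomes an integral against the density of the largest of $N$ thresholds, and nothing else in the integral depends on $N$.

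- We prove the full Gaussian law, and extend it to $\rho\in(-1,1)$. The decrease in $N$ uses only the density of a maximum and the identity $\varphi(t-x)=\varphi(t)e^{tx-x^2/2}$ for the standard normal density $\varphi$ (Theorem 1).
- With the second largest threshold in place of the largest, we reprove the extension of Anonymous (2027) to continuous previews with nondecreasing hazard rate and independent additive noise (Proposition 1).

## 2 Related Work

**The locked-share law.** The closest work is Appendix A.2 of Anonymous (2027), which proves Theorem 1 for $\rho\ge0$ and also Proposition 1. It is the only earlier proof of the decrease in $N$ that we know, and Section 4 compares it with ours. We use none of that paper's results.

**Concomitants and noisy selection.** The locked share is the probability that the concomitant of the largest order statistic has the top rank. David et al. (1977) study the distribution of such ranks and tabulate it for Gaussian samples. Krieger & Samuel-Cahn (2012) study the same probability in the noisy secretary problem, where the chance of finding the best candidate often vanishes as the pool grows. Our account of these two papers rests on their abstracts. Dombry et al. (2015) call the quantity the sample concurrence probability. Under a domain-of-attraction condition, they write its large-sample limit as the mean of a reciprocal expectation, a form that Eq. (2) below resembles at finite $N$.

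**Tournaments.** Ryvkin & Drugov (2020) determine how total effort in a tournament varies with the number of players by writing it in terms of an expected hazard rate at the second largest shock. We borrow their device of absorbing a factor $N$ into the law of an order statistic. Our other ingredients are classical: the independence of the sum and difference of a standardised Gaussian pair, and the monotone likelihood ratio of Gaussian shifts (see Karlin & Rubin, 1956). Our contribution is the reduction that lets these ideas prove the locked-share law.

## 3 The Locked Share

**Model.** Candidate $i\in\{1,\dots,N\}$ has preview reward $v_i$ and final reward $R_i$, and the pairs $(v_i,R_i)$ are i.i.d. The locked share is

$$L=\Pr\{\arg\max_i v_i=\arg\max_i R_i\}.$$

**Theorem 1 (Locked-share law).** *Suppose each pair is bivariate Gaussian with positive variances and correlation $\rho\in(-1,1)$. Then:*

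1. *$L=L(N,\rho)$ depends on neither the means nor the variances.*
2. *$L(N,0)=1/N$, and $L(N,\rho)\to1$ as $\rho\to1$. For $N\ge2$, $L(N,\rho)$ is strictly increasing in $\rho$.*
3. *$L(N+1,\rho)<L(N,\rho)$ for every $N\ge1$.*

The condition $N\ge2$ in part 2 is implicit in the original statement, since a pool of one is always locked. Appendix A.1 contains the complete proof.

## 4 Why Larger Pools Lock Less Often

**Two rankings become one race.** With the two rewards on a common scale, let $S_i$ be their average for candidate $i$. To win both rankings, candidate 1 needs $S_1$ to exceed each rival's $S_j$ by a positive margin. Adding such a margin to a Gaussian multiplies its density by an increasing function $m$. Conditionally on the difference between candidate 1's two rewards, $N$ times its chance of winning both rankings is $\mathbb E[1/m(M_N)]$, where $M_N$ is the largest of $N$ thresholds. The function $m$ does not depend on $N$, and $M_N$ grows with $N$.

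**What the proof removes.** Table 1 compares the two proofs of part 3. The facts used by the earlier proof are not reproved here in another form: our Gaussian argument involves no spacings and no hazard rate.

Table 1: Ingredients of the two proofs that the Gaussian locked share decreases in $N$.

| | Anonymous (2027) | Appendix A.1 |
|---|---|---|
| Objects compared | $N-1$ ordered gaps, inside an integral of a product | One maximum |
| Coupling | Transform to exponentials, share spacings, transform back | Draw one more variable |
| Order statistics | Rényi's representation | Density of a maximum |
| Gaussian input | Increasing hazard rate, hence a concave inverse cumulative hazard | Expansion of $(t-x)^2$ |
| Correlations covered | $[0,1)$ | $(-1,1)$ |

**Beyond Gaussian previews.** The same reduction covers the wider model that Anonymous (2027) treat after their proof. A distribution function $F$ has *nondecreasing hazard rate* if $-\log(1-F)$ is convex on $\{F<1\}$.

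**Proposition 1 (Nondecreasing hazard rate).** *Let the $v_i$ be i.i.d. with a continuous distribution function $F$ of nondecreasing hazard rate. Let $R_i=\gamma v_i+\varepsilon_i$, where $\gamma\ge0$ and the $\varepsilon_i$ are i.i.d. and independent of the previews. Break ties by index. Then $L(N+1)\le L(N)$ for every $N\ge1$, and the inequality is strict if the noise is not almost surely constant.*

Appendix A.2 proves this. Theorem 1 does not depend on it.

## 5 Conclusion

For Gaussian pairs, winning two rankings is the same as winning one race with random handicaps. Higher correlation shrinks the handicaps, which raises the locked share. A larger pool raises the maximum at which a fixed decreasing likelihood ratio is evaluated, which lowers it.

## References

Anonymous. From Set Diversity to Output Diversity: Progressive Selection for Inference-Time Alignment. Submitted to the *International Conference on Learning Representations*, 2027.

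H. A. David, M. J. O'Connell, and S. S. Yang. Distribution and Expected Value of the Rank of a Concomitant of an Order Statistic. *Annals of Statistics*, 5(1):216–223, 1977.

Clément Dombry, Mathieu Ribatet, and Stilian Stoev. Probabilities of Concurrent Extremes. arXiv:1503.05748, 2015.

Samuel Karlin and Herman Rubin. The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio. *Annals of Mathematical Statistics*, 27(2):272–299, 1956.

Abba M. Krieger and Ester Samuel-Cahn. The Noisy Secretary Problem and Some Results on Extreme Concomitant Variables. *Journal of Applied Probability*, 49(3):821–837, 2012.

Dmitry Ryvkin and Mikhail Drugov. The Shape of Luck and Competition in Winner-Take-All Tournaments. *Theoretical Economics*, 15(4):1587–1626, 2020.

## A Proofs

This appendix proves Theorem 1 and then Proposition 1. In both proofs we take an infinite sequence of candidates, whose first $N$ members form the pool.

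### A.1 The Gaussian law

**Proof of Theorem 1.**

*Reduction.* Increasing affine maps preserve maximisers, which gives part 1. We may therefore take

$$v_i=S_i+cD_i,\qquad R_i=S_i-cD_i,\qquad c=\sqrt{\frac{1-\rho}{1+\rho}}>0,$$

with all $S_i,D_i$ independent standard normal, because this pair has correlation $(1-c^2)/(1+c^2)=\rho$. Candidate 1 beats candidate $j$ in both rankings exactly when $S_1>T_j$, where $T_j=S_j+c|D_j-D_1|$. Ties have probability zero, so by symmetry

$$L(N,\rho)=N\Pr\{S_1>T_j\text{ for }j=2,\dots,N\}.\tag{1}$$

*Dependence on $\rho$.* As $\rho$ rises, $c$ falls strictly and the event in (1) grows. When $N\ge2$ and $c$ falls to $c'$, the event gains the nonempty open set on which all the ratios $(S_1-S_j)/|D_j-D_1|$ lie in $(c',c)$. This set has positive probability, so the increase is strict. As $\rho\to1$ we have $c\to0$, and (1) tends to $N\Pr\{S_1=\max_{i\le N}S_i\}=1$. At $\rho=0$ the two winners are independent and uniform, so $L=1/N$.

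*Dependence on $N$.* Condition on $D_1=d$. The thresholds $T_2,T_3,\dots$ are now i.i.d. and independent of $S_1$. With $A=c|D_2-d|$, their density is

$$g(t)=\mathbb E\,\varphi(t-A)=\varphi(t)\,m(t),\qquad m(t)=\mathbb E\,e^{tA-A^2/2}.$$

The function $m$ is positive and finite, and it is strictly increasing because $A>0$ almost surely. Let $G$ be the distribution function of a threshold. The maximum $M_N=\max(T_2,\dots,T_{N+1})$ of $N$ thresholds has density $NG^{N-1}g$, so

$$N\Pr\{S_1>T_j\text{ for }j=2,\dots,N\}=\int NG^{N-1}\varphi\,dt=\int\frac{NG^{N-1}g}{m}\,dt=\mathbb E\,\frac1{m(M_N)}.\tag{2}$$

We always have $M_{N+1}\ge M_N$, with strict inequality with probability $1/(N+1)$. Hence the finite quantity (2) is strictly decreasing in $N$ for every $d$. Averaging over $d$ and using (1) gives part 3. ∎

### A.2 Previews with nondecreasing hazard rate

**Proof of Proposition 1.** If $\gamma=0$, the preview winner is uniform and independent of the final winner, so $L(N)=1/N$. Assume $\gamma>0$. Ties then have probability zero.

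*Reduction.* Condition on $\varepsilon_1=e$. Candidate 1 beats candidate $j$ in both rankings exactly when $v_1>T_j$, where

$$T_j=v_j+A_j,\qquad A_j=\max(\varepsilon_j-e,0)/\gamma.$$

These thresholds are i.i.d., independent of $v_1$, and have a continuous distribution function $G$. Put

$$\ell_N(e)=N\Pr\{v_1>T_j\text{ for }j=2,\dots,N\}.$$

By symmetry, $L(N)$ is the average of $\ell_N(e)$ over the noise law.

*The decrease.* Write $\bar F=1-F$ and $\bar G=1-G$. On $\{\bar F>0\}$,

$$\frac{\bar G(t)}{\bar F(t)}=\mathbb E\,\frac{\bar F(t-A_2)}{\bar F(t)}$$

is at least 1 and nondecreasing in $t$, because $A_2\ge0$ and $\log\bar F$ is concave. Define $w=\bar F/\bar G$ on that set and $w=0$ elsewhere. Then $w$ is nonincreasing, $0\le w\le1$, and $\bar F=w\bar G$ everywhere.

For $N\ge2$, let $M'_N$ be the second largest of $T_2,\dots,T_{N+1}$. Its law is $N\bar G\,d(G^{N-1})$: there are $N$ choices for the largest threshold, which must exceed the maximum of the others. Therefore

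$$\ell_N(e)=N\int\bar F\,d(G^{N-1})=\mathbb E\,w(M'_N).\tag{3}$$

Since $M'_{N+1}\ge M'_N$, we obtain $1=\ell_1(e)\ge\ell_2(e)\ge\ell_3(e)\ge\cdots$. Averaging over $e$ proves the weak inequality.

*Strictness.* Let $q=\Pr\{A_2=0\}=\Pr\{\varepsilon_2\le e\}$. Under the noise law, almost every $e$ has $q>0$. If the noise is not constant, the values of $e$ with $q<1$ have positive probability. It therefore suffices to prove $\ell_{N+1}(e)<\ell_N(e)$ when $0<q<1$.

For $N=1$, the symmetry of $v_1-v_2$ gives $\ell_2(e)=\Pr\{|v_1-v_2|>A_2\}$. This is below 1, because $\Pr\{A_2>0\}>0$ and $\Pr\{|v_1-v_2|\le\delta\}>0$ for every $\delta>0$.

For $N\ge2$, we first show that $w(T_2)$ is not almost surely constant. Since $G\ge qF$,

$$w(T_2)\ge\bar F(T_2)\ge1-G(T_2)/q.$$

The variable $G(T_2)$ is uniform on $(0,1)$, so a constant value of $w(T_2)$ would have to be 1. By (3), that would contradict $\ell_2(e)<1$.

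We can therefore choose $s$ with $0<\Pr\{w(T_2)>s\}<1$. With positive probability, the first $N-1$ thresholds have $w>s$ and the next two have $w\le s$. On that event the last two are the largest, because $w$ is nonincreasing, and so $w(M'_N)>s\ge w(M'_{N+1})$. Eq. (3) now gives $\ell_{N+1}(e)<\ell_N(e)$. ∎
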